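\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the Role of Convexity in Estimating the Wasserstein Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over a H\"older ball of densities on $[0,1]^d$, the Wasserstein-$1$ distance between two unknown measures is almost as hard to estimate as the measures themselves. We ask which subclasses inherit this property, for $d\ge3$. We prove that it holds, up to a power of $\log n$, for every convex subclass that is as hard to learn as the whole ball and contains a density bounded away from zero. No symmetry or coordinate structure is assumed. Examples show that the distance can be polynomially easier to estimate if convexity is dropped, or if the class is convex (and may depend on $n$) but has a slightly better learning exponent.
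\end{abstract}

\section{Introduction}

Let $\cG$ be a class of probability measures on $\Omega=[0,1]^d$, and let $W$ be the Wasserstein-$1$ metric. Given $n$ independent samples from each of $\mu,\nu\in\cG$, one may estimate the metric, or estimate a measure under the metric. The two minimax risks are
\begin{align}
\sR_n(\cG):=\inf_{\widetilde T_n}\sup_{\mu,\nu\in\cG}\E|\widetilde T_n-W(\mu,\nu)|,
\qquad
\sL_n(\cG):=\inf_{\widetilde\nu_n}\sup_{\nu\in\cG}\E\,W(\widetilde\nu_n,\nu).
\end{align}
We call $\sL_n$ the learning risk. Plugging in gives $\sR_n\le2\sL_n$. \citet{liang-a} asked whether the regularity of $\cG$ can be used to do better. For the class $\cG_\beta$ of $\beta$-H\"older densities and $d\ge3$, his answer is
\begin{align}\label{eq:liang}
\frac{\log\log n}{\log n}\,r_n\lesssim\sR_n(\cG_\beta)\le2\sL_n(\cG_\beta)\lesssim r_n,
\qquad r_n:=n^{-\frac{\beta+1}{2\beta+d}}.
\end{align}

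The lower bound perturbs the uniform density by many bumps with independent amplitudes, drawn from the moment matching priors of \citet{lns}. It needs the class to contain a solid cube of bumps, on which $W$ is an $\ell_1$ norm. Additional information about the densities can destroy this cube without making them easier to learn. A list of linear constraints is an example. Can such information make the metric much easier to estimate?

We show that convex information cannot. For \textbf{every convex} $\cG\subseteq\cG_\beta$ that contains a density bounded away from zero, and $d\ge3$,
\begin{align}\label{eq:intro}
\Big(\frac{\sL_n(\cG)}{r_n\log n}\Big)^{C}\lesssim\frac{\sR_n(\cG)}{r_n}\le\frac{2\sL_n(\cG)}{r_n},
\qquad C=C(\beta,d).
\end{align}
Thus one risk has the H\"older exponent if and only if the other does. Two examples show how far this can be taken. There are convex classes, depending on $n$, whose learning exponent is arbitrarily close to that of $\cG_\beta$ and for which the metric is polynomially easier. There is also a fixed non-convex class with $\sL_n\asymp r_n$ and $\sR_n\lesssim n^{-2(\beta+1)/(4\beta+d)}$.

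Two difficulties arise in proving \eqref{eq:intro}. The hard instances must lie in a class about which we know only that it is convex and large. Also, $W$ cannot be replaced by an equivalent norm, such as a Besov norm. Indeed, on some convex classes with $\sL_n\asymp r_n$, the metric is within a constant factor of a Euclidean norm, and that norm can be estimated polynomially faster than $r_n$ (Section~\ref{sec:upper}). We construct the instances by smoothing the least squares projection onto the class. We then arrange that the perturbation on a block can be switched off almost completely, which produces a kink in $W$. Convexity of the norm prevents the rest of the domain from cancelling the kink.

Earlier lower bounds for non-smooth distances treat specific classes. These include $\ell_1$ distances \citep{cailow,jhw}, integral probability metrics between smooth densities \citep{liang-b}, and transport distances between compactly supported measures \citep{nwr,kato}. The closest results we know for general classes compare testing with learning. \citet{gerber} observed a square-root relation between the two sample complexities in several models. \citet{jia} proved one direction, up to logarithms, for orthosymmetric convex sets of Gaussian means. A bound of that type leads to the testing rate, which is polynomially smaller than $r_n$.

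\subsection{Preliminaries}

Fix $d\ge3$, $\beta\ge0$ and $M>1$. We identify measures with their densities. Let $\cG_\beta$ consist of the probability densities $p$ on $\Omega$ with
\[
\max_{|i|\le\lfloor\beta\rfloor}\|\partial^ip\|_\infty+\max_{|i|=\lfloor\beta\rfloor}\sup_{x\ne y}\frac{|\partial^ip(x)-\partial^ip(y)|}{|x-y|^{\beta-\lfloor\beta\rfloor}}\le M.
\]
For $g$ with integral zero put $\|g\|_*:=\sup\{\ip fg:\Lip f\le1\}$, where $\ip\cdot\cdot$ is the inner product of $L^2(\Omega)$. By Kantorovich duality, $W(p,q)=\|p-q\|_*$. Set
\[
h:=n^{-\frac1{2\beta+d}},\qquad N:=h^{-d},\qquad\text{so that}\quad\sqrt n\,h^\beta=\sqrt N,\quad\sqrt n\,r_n=h\sqrt N.
\]
A number is \emph{dyadic} if it is an integer power of $2$. For dyadic $s\le1$, the $s$-cells are the cubes of the grid of mesh $s$, and $P_s$ averages a function over each $s$-cell. The orthogonal projection onto a subspace $V$ is $P_V$. Unless stated otherwise, constants depend only on $(\beta,d,M)$.

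We use two standard facts about a standard Gaussian vector $Z$ \citep{lt}. If $v_1,\dots,v_m$ are $\delta$-separated, then $\E\max_i\ip{v_i}Z\ge c\delta\sqrt{\log m}$ (Sudakov). If $\Psi$ is $1$-Lipschitz, then $\mathbf P(\Psi(Z)-\E\Psi(Z)>t)\le e^{-t^2/2}$ (Gaussian concentration).

\section{Rates for Estimating the Wasserstein Metric over Subclasses}

\begin{theorem}[Lower Bound for Convex Classes]\label{thm:main}
Let $d\ge3$ and $\beta\ge0$. There are $C=C(\beta,d)$ and $c=c(\beta,d,M)>0$ such that, for every $n\ge3$ and every convex $\cG\subseteq\cG_\beta$ containing a density bounded below by $1/M$,
\begin{align}
\sR_n(\cG)\ge c\,r_n\Big(\frac{\sL_n(\cG)}{r_n\log n}\Big)^{C}.
\end{align}
In particular, if $\sL_n(\cG)\gtrsim r_n$, then $r_n(\log n)^{-C}\lesssim\sR_n(\cG)\lesssim r_n$.
\end{theorem}

\begin{theorem}[Limits of the Lower Bound]\label{thm:ex}
Let $d\ge3$ and $\beta\ge0$. The following subclasses of $\cG_\beta$ exist, with all densities bounded below by $1/M$.
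\begin{enumerate}
\item[(a)] For every $n\ge3$ and every integer $1\le k\le N$, a convex class $\cG^{n,k}$ with
\[
\sL_n(\cG^{n,k})\asymp r_n\sqrt{k/N},\qquad
\sR_n(\cG^{n,k})\lesssim\big(\sqrt{k/N}+k^{-1/4}\big)\,\sL_n(\cG^{n,k}).
\]
\item[(b)] A non-convex class $\cG^\star$, independent of $n$, with
\[
\sL_n(\cG^\star)\asymp r_n,\qquad\sR_n(\cG^\star)\lesssim n^{-\frac{2(\beta+1)}{4\beta+d}}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The theorems identify the exponent at which convexity forces the two problems to agree. Let $a_*=\frac{\beta+1}{2\beta+d}$ and $a\in[a_*,1/2]$. Consider sequences of convex classes as in Theorem~\ref{thm:main} with $\sL_n=n^{-a+o(1)}$. All of them satisfy $\sR_n=n^{-a+o(1)}$ if and only if $a=a_*$. For $a>a_*$, take $k\asymp Nn^{-2(a-a_*)}$ in Theorem~\ref{thm:ex}(a).

Taking $k\asymp N^{2/3}$ shows that the exponent $C$ in Theorem~\ref{thm:main} must be at least $2$. We do not determine its best value. For $\cG=\cG_\beta$ itself, the logarithmic factor in \eqref{eq:liang} is better than ours.
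\end{remark}

\begin{remark}\label{rem:side}
In the proof of Theorem~\ref{thm:main}, $\mu$ is a single known density in the $L^2$ closure of $\cG$. The lower bound therefore holds however many samples are drawn from $\mu$.

As an application, take any $q\le N$ linear functionals $\Lambda_i$, and let $\cG$ consist of those $p\in\cG_\beta$ with $\Lambda_i(p)=\Lambda_i(1)$ for all $i$. We check in Section~\ref{sec:upper} that $\sL_n(\cG)\asymp r_n$. Hence exact knowledge of any $n^{d/(2\beta+d)}$ prescribed linear functionals of both densities improves the rate by at most a power of $\log n$.
\end{remark}

\subsection{Proof of the Lower Bound}

Write $\sL_n=\sL_n(\cG)$, which we may assume positive, and put
\[
A:=C_0\,r_n\log n/\sL_n.
\]
By the upper bound in \eqref{eq:liang} \citep[see also][]{nwb}, we can fix $C_0=C_0(\beta,d,M)$ so large that $A$ exceeds $\log n$ and each of the finitely many constants below. Write
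\[
x\approx y\quad\text{if}\quad A^{-C}\le x/y\le A^{C}\ \text{ for some }C=C(\beta,d).
\]
Our goal is $\sR_n(\cG)\ge A^{-C}r_n$.

We may assume $A\le n^{c_0}$, for any fixed $c_0=c_0(\beta,d)>0$. To see this, choose $\mu,\nu\in\cG$ with $W(\mu,\nu)\ge\sL_n/2$, and let $\nu'=\mu+(\nu-\mu)/(2n)\in\cG$. The $n$-fold products of $\mu$ and $\nu'$ are within $1/2$ in total variation. The two-point bound gives $\sR_n\ge\sL_n/(16n)$, which suffices when $A>n^{c_0}$. We take $c_0$ so small that all lengths $\approx h$ chosen below are much smaller than $1$, and errors of order $n^{-1}$ are negligible against the quantities $\approx1$ that occur.

Estimators may be taken to have values in $[0,\sqrt d]$. Their risk is then continuous in $L^2$, so we may use densities in the $L^2$ closure of $\cG$.

\paragraph{Step 1: a large slice of the class.}
Take a maximal $(\sL_n/6)$-separated subset of $(\cG,W)$, and let $H_0$ be the larger of $1$ and the logarithm of its size. For each pair in it, choose a $1$-Lipschitz function attaining the distance. Call this family $\mathcal F$. The minimum distance estimator over $\mathcal F$ \citep{yatracos} gives
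\[
\sL_n\le3\cdot\frac{\sL_n}6+2\sup_{\nu\in\cG}\E\max_{f\in\mathcal F}\Big|\int f\,d(\widehat\nu_n-\nu)\Big|,
\]
where $\widehat\nu_n$ is the empirical measure. Let $s_0\asymp H_0^{-1/d}$ be dyadic. Up to a constant function, $f$ is the sum of $f-P_{s_0}f$ and the terms $P_sf-P_{2s}f$ for dyadic $s\in[s_0,1/2]$. The term at scale $s$ is constant on $s$-cells and bounded by $Cs$, so it contributes at most $Cs^{1-d/2}/\sqrt n$. By Hoeffding's inequality, $f-P_{s_0}f$ contributes at most $Cs_0\sqrt{H_0/n}$. Hence $\sL_n\le CH_0^{1/2-1/d}/\sqrt n$. As $r_n=N^{1/2-1/d}/\sqrt n$ and $d\ge3$, we get
\[
H_0\ge H:=NA^{-6}>1.
\]
Average each point of the set with the density in $\cG$ that is bounded below. This gives at least $e^H$ densities in $\cG$, bounded below by $1/(2M)$ and separated by $r_n/A$.

Let $\rho$ be the smallest dyadic number with $\rho^{-d}\log(Mn^2+1)\le H/2$. Then $h\le\rho\approx h$. By the pigeonhole principle, at least $e^{H/2}$ of our densities have the same $\rho$-cell averages to within $n^{-2}$. Let $p_*$ be one of them, and let $\cK$ be the $L^2$ closure of
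\[
\big\{\sqrt n\,(p-p_*):\ p\in\cG,\ p\ge1/(2M),\ \|P_\rho(p-p_*)\|_\infty\le n^{-2}\big\}.
\]
This set is closed and convex. It contains $0$, and it contains $e^{H/2}$ points separated by $h\sqrt N/A$ in $\|\cdot\|_*$. For $g\in\cK$,
\begin{align}\label{eq:slice}
\|P_\rho g\|_\infty\le n^{-3/2},\qquad\|g\|_\infty\le K_0:=C\sqrt n\,\rho^\beta\approx\sqrt N.
\end{align}
For the second bound, consider a cube made of $(\lfloor\beta\rfloor+1)^d$ cells. There $p-p_*$ is within $C\rho^\beta$ of a polynomial of degree at most $\lfloor\beta\rfloor$. Such a polynomial is determined by its averages on these cells, so it is bounded on the cube by a constant times their largest absolute value.

Write $\bar g:=g-P_\rho g$ and $\cH:=\ker P_\rho\subset L^2$. A $1$-Lipschitz $f$ has $|\bar f|\le\sqrt d\rho$. Therefore
\begin{align}\label{eq:bar}
\|g\|_*\le\sqrt d\,\rho\|g\|_2\quad(g\in\cH),\qquad
\big|\|g\|_*-\|\bar g\|_*\big|\le Cn^{-3/2}\quad(g\in\cK-\cK).
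\end{align}

\paragraph{Step 2: smoothing the least squares projection.}
Let $s\le\rho/(4d)$ be dyadic, and put $\gamma:=s/\rho$ and $k:=s^{-d}$. For each $s$-cell $Q$ define
\[
\chi_Q(x):=\min\{1,\dist(x,\mathbb R^d\setminus Q)/(\gamma s)\},\qquad e_Q:=\chi_Q/\|\chi_Q\|_2.
\]
Note that $\|\chi_Q\|_2^2\ge1/(2k)$. The $e_Q$ form an orthonormal basis of a $k$-dimensional space $V$.

If $f$ is $1$-Lipschitz, then $v:=(P_s\bar f)\sum_Q\chi_Q$ lies in $V$ and satisfies $\|v\|_2\le\sqrt d\rho$ and $\|\bar f-v\|_1\le C(s+\gamma\rho)=2Cs$. So for $g\in\cK-\cK$,
\[
\|\bar g\|_*\le\sqrt d\,\rho\|P_V\bar g\|_2+C'K_0s.
\]
Fix the largest admissible $s$ with $C'K_0s\le h\sqrt N/(4A)$. Then $s\approx h$, $\gamma\approx1$ and $k\approx N$. The set $\{P_V\bar g:g\in\cK\}$ contains $e^{H/2}$ points that are $\delta$-separated in $L^2$, with $\delta\approx\sqrt N$.

Let $\Pi:V\to\cK$ be the nearest point map in $L^2$. It is $1$-Lipschitz, and $\Pi(0)=0$. With $Z$ standard Gaussian in $V$, define for $x\in V$
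\begin{align}
F(x):=\E\,\Pi(x+Z),\qquad p_x:=p_*+F(x)/\sqrt n,\qquad Jx:=\overline{F'(0)x}.
\end{align}
By convexity $F(x)\in\cK$. Thus \emph{every} $p_x$ lies in the closure of $\cG$ and is at least $1/(2M)$. The linear map $J:V\to\cH$ has norm at most $1$, and $F'(0)x=\E[\Pi(Z)\ip Zx]$.

The point $\Pi(Z)$ maximizes $\ip gZ-\|g\|_2^2/2$ over $\cK$, and $t\cK\subseteq\cK$ for $t\in[0,1]$. Sudakov's inequality and \eqref{eq:slice} give
\[
\tr(P_VJ)=\E\ip{\overline{\Pi(Z)}}Z\ge ct\delta\sqrt H-t^2K_0^2/2-2n^{-3/2}\sqrt k.
\]
Since $\delta\sqrt H\approx K_0^2\approx k$, optimizing over $t$ yields
\begin{align}\label{eq:dof}
\tr(P_VJ)=\alpha k,\qquad\alpha\le1,\quad\alpha\approx1.
\end{align}
This trace is essentially the number of degrees of freedom of least squares \citep{meyer}. For the link between least squares and Gaussian width, see \citet{chatterjee}.

The next proposition says that $F$ is nearly linear on small Gaussian inputs, and that moment matching works along every line.

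\begin{proposition}\label{prop:F}
(i) If $X\sim\mathcal N(0,\Sigma)$ in $V$ with $\|\Sigma\|\le\epsilon\le1$, then
\[
\E\big\|\overline{F(X)-F(0)}-JX\big\|_2\le3\epsilon\sqrt k.
\]
(ii) Let $q_0,q_1$ be probability measures on $[-1,1]$ whose moments agree up to order $2D$. For all $x,w\in V$ with $\|w\|_2\le1/2$,
\[
\Big\|\int p_{x+tw}^{\otimes n}\,(q_1-q_0)(dt)\Big\|_1\le2e^{2M}4^{-D}.
\]
\end{proposition}

\begin{proof}
(i) Take $Z$ independent of $X$, and let $\Gamma=(I+\Sigma)^{1/2}$. The vector $Y=\Gamma^{-1}(X+Z)$ is standard Gaussian, and $F(X)=\E[\Pi(\Gamma Y)\mid X]$. Replacing $\Pi(\Gamma Y)$ by $\Pi(Y)$ costs at most $\epsilon\sqrt k$. The Hermite expansion reads
\[
\Pi(Y)=F(0)+F'(0)Y+R(Y),
\]
where $R$ has only terms of degree at least two, and $\E\|R(Y)\|_2^2\le\E\|\Pi(Y)\|_2^2\le k$. In an eigenbasis of $\Sigma$, the pairs $(X_i,Y_i)$ are independent with correlations at most $\sqrt\epsilon$. Mehler's formula gives $\E\|\E[R(Y)\mid X]\|_2^2\le\epsilon^2k$. Finally, $\E[Y\mid X]=\Gamma^{-1}X$ and $\E\|\Gamma^{-1}X-X\|_2\le\epsilon\sqrt k$.

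(ii) Put $\mathcal E_z=\exp(z\ip Zw-z^2\|w\|_2^2/2)$. The formula $F(x+zw)=\E[\Pi(x+Z)\mathcal E_z]$ defines an entire function of $z$. Let $Z^\perp$ be the component of $Z$ orthogonal to $w$. It is independent of $\mathcal E_z$, and $\E\mathcal E_z=1$, so
\[
F(x+zw)-F(x)=\E\big[(\Pi(x+Z)-\Pi(x+Z^\perp))(\mathcal E_z-1)\big].
\]
For $|z|\le2$, Cauchy--Schwarz bounds its squared norm by $\E|\mathcal E_z-1|^2=e^{|z|^2\|w\|_2^2}-1\le2$. The complex function $p_{x+zw}$ has integral $1$. Hence
\[
\|p_{x+zw}\|_1^2\le\int\frac{|p_{x+zw}|^2}{p_x}=1+\int\frac{|p_{x+zw}-p_x|^2}{p_x}\le1+\frac{4M}n.
\]
So $z\mapsto p_{x+zw}^{\otimes n}$ is analytic with $L^1$ norm at most $e^{2M}$ on $|z|\le2$. Its $j$th Taylor coefficient has norm at most $e^{2M}2^{-j}$, and the terms with $j\le2D$ cancel.
\end{proof}

\paragraph{Step 3: reduction to bounded potentials.}
Mass may be transported across a region in which two densities agree. To control this, we compare $\|\cdot\|_*$ with
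\[
\|g\|_{(b)}:=\sup\{\ip fg:\Lip f\le1,\ \|f\|_\infty\le b\}.
\]
The error is additive, and no constant factor is lost.

\begin{proposition}\label{prop:loc}
Let $g$ be a centered Gaussian vector in a finite-dimensional subspace of $\cH$, with covariance of operator norm at most $\sigma^2$. For $0<b\le1$,
\[
0\le\E\|g\|_*-\E\|g\|_{(b)}\le C_d\,\rho\,\sigma\,b^{-d/2}.
\]
\end{proposition}

\begin{proof}
The $1$-Lipschitz functions vanishing at the origin have a $b$-net $\{f_i\}$ in the sup norm of size at most $\exp(Cb^{-d})$, with $C=C(d)$ \citep{kt}. Put
\[
\Psi_i(g):=\sup\{\ip fg:\Lip f\le1,\ \|f-f_i\|_\infty\le b\},
\]
so that $\|g\|_*=\max_i\Psi_i(g)$. If $f,f'$ are admissible for $\Psi_i$, then $(f-f')/2$ is admissible for $\|\cdot\|_{(b)}$. Thus $\Psi_i(g)+\Psi_i(-g)\le2\|g\|_{(b)}$, and by symmetry $\E\Psi_i(g)\le\E\|g\|_{(b)}$. Each $\Psi_i$ is $\sqrt d\rho$-Lipschitz on $\cH$. Gaussian concentration gives $\E\max_i(\Psi_i-\E\Psi_i)\le C_d\rho\sigma b^{-d/2}$.
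\end{proof}

\paragraph{Step 4: directions that avoid each other's blocks.}
Let $c_1=c_1(d)$ be a small constant, to be fixed in Step 5. Set $D:=\lceil3\log n\rceil$ and $\kappa:=c_1\gamma^2\alpha/D^2$. Let $\zeta$ be the largest dyadic number not exceeding $c_1\gamma^2\alpha\kappa$, and put
\begin{align}
\lambda:=\zeta^{-d-2},\qquad\eta:=\alpha\zeta^d/8,\qquad\Delta:=\zeta\eta^{3/2}\rho\sqrt k.
\end{align}
Then take the smallest dyadic $b\ge\rho$, and after it the smallest dyadic $\ell$, such that
\begin{align}\label{eq:bl}
C_d\,\rho\sqrt{6\lambda}\,b^{-d/2}\le\Delta/8,\qquad\ell\ge16db/\alpha.
\end{align}
Each parameter depends only on earlier ones. We have $D,\kappa,\zeta,\lambda,\eta\approx1$, $b,\ell\approx h$ and $\Delta\approx h\sqrt N$.

Call the $\ell$-cells \emph{blocks}. For a block $B$, let $B^\circ$ be the concentric cube of side $\ell-2b$, and let $V_B$ be the span of the $e_Q$ with $Q\subseteq B$. Define the quadratic form
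\[
\cQ_B(g):=\|1_BP_{\zeta\rho}g\|_2^2+\zeta^2\|1_Bg\|_2^2.
\]
For $g\in\cH$ and $1$-Lipschitz $f$, we have $\int_Bfg=\int_B\bar f\,P_{\zeta\rho}g+\int_B(f-P_{\zeta\rho}f)g$. Hence
\begin{align}\label{eq:local}
\Big|\int_Bfg\Big|\le\sqrt{2d}\,\rho\,\ell^{d/2}\cQ_B(g)^{1/2}.
\end{align}

Define positive semidefinite operators $T_B$ on $V$ by $\ip x{T_Bx}=\lambda\cQ_B(Jx)$, so $\|T_B\|\le2\lambda$. For a set $S$ of blocks, put $T_S=\sum_{B\in S}T_B$ and $G_S=(I+T_S)^{-1}$. Let $\xi_B$ be independent standard Gaussian vectors in the spaces $V_B$. For $B\in S$ define
\begin{align}
w_B:=G_{S\setminus B}\,\xi_B,\qquad u_B:=Jw_B,\qquad
\psi_B:=\gamma s\sum_{Q\subseteq B^\circ}\operatorname{sign}\ip{\xi_B}{e_Q}\,\chi_Q.
\end{align}
The operator $G_{S\setminus B}$ makes $u_B$ small on the other blocks of $S$. The function $\psi_B$ is $1$-Lipschitz, is bounded by $b$, and vanishes outside $B^\circ$.

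For every $S$,
\begin{align}\label{eq:op}
\Big\|\sum_{B\in S}\operatorname{Cov}(w_B)\Big\|\le6\lambda.
\end{align}
Indeed, take a unit vector $x$ and put $y=G_Sx$. Then $G_{S\setminus B}x=y+G_{S\setminus B}T_By$, and so
\[
\sum_{B\in S}\|P_{V_B}G_{S\setminus B}x\|_2^2\le2\|y\|_2^2+2\sum_{B\in S}\|T_By\|_2^2\le2+4\lambda\ip y{T_Sy}\le6\lambda.
\]

For $\theta\in\mathbb R^S$ and $B\in S$, define
\begin{align*}
\Phi(\theta)&:=\E_\xi\Big\|\sum_{B\in S}\theta_Bu_B\Big\|_{(b)},
& x_B&:=\E_\xi\ip{\psi_B}{u_B},\\
z_B&:=\sum_{B'\in S\setminus B}\E_\xi\cQ_B(u_{B'}),
& y_B&:=2\sqrt{2d}\,\rho\,\ell^{d/2}\sqrt{z_B}.
\end{align*}
Here $x_B$ measures the signal on $B$, and $y_B$ measures what the other directions leave there. We select $S$ at random, an idea borrowed from the restricted invertibility argument of \citet{bt}.

\begin{proposition}\label{prop:S}
Let $S$ contain each block independently with probability $\eta$. Then
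\[
\E_S\sum_{B\in S}x_B\ge\tfrac14\gamma^2\alpha\eta\rho\sqrt k,\qquad
\E_S\sum_{B\in S}y_B\le4\sqrt{2d}\,\zeta\eta^{3/2}\rho\sqrt k,\qquad
\E_S\Phi(1,\dots,1)\le\rho\sqrt{d\eta k}.
\]
\end{proposition}

\begin{proof}
Write $T_S=T'+T''$ according to the two terms of $\cQ_B$. The operator $I-G_S$ is dominated by both $I$ and $T_S$. Use the first bound on the range of $T'$ and the second on its kernel. This gives $\tr(I-G_S)\le\operatorname{rank}T'+\tr T''$, and so
\begin{align}\label{eq:trace}
\E_S\tr(I-G_S)\le\eta(\zeta\rho)^{-d}+\eta\lambda\zeta^2k\le2\eta\zeta^{-d}k=\alpha k/4.
\end{align}
For any function $\varphi$, independence gives
\begin{align}\label{eq:swap}
\E_S\sum_{B\in S}\varphi(B,S\setminus B)=\frac\eta{1-\eta}\E_S\sum_{B\notin S}\varphi(B,S).
\end{align}

By the definition of $\psi_B$,
\[
x_B=\sqrt{2/\pi}\,\gamma s\|\chi_Q\|_2\sum_{Q\subseteq B^\circ}\ip{e_Q}{JG_{S\setminus B}e_Q},
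\]
and the factor in front of the sum is at least $\gamma^2\rho/(2\sqrt k)$. Let $V'$ be the span of the $e_Q$ with $Q\subseteq B^\circ$ for some $B\notin S$. Its expected codimension in $V$ is at most $(\eta+2db/\ell)k\le\alpha k/4$. By \eqref{eq:dof} and $\|J\|\le1$,
\[
\tr(P_{V'}JG_S)\ge\alpha k-\operatorname{codim}V'-\tr(I-G_S).
\]
The right side has mean at least $\alpha k/2$. Now \eqref{eq:swap} proves the first bound.

Since $G_ST_SG_S\preceq I-G_S$, equations \eqref{eq:swap} and \eqref{eq:trace} give
\[
\E_S\sum_{B\in S}z_B=\frac1\lambda\E_S\sum_{B\in S}\tr\big(P_{V_B}G_{S\setminus B}T_{S\setminus B}G_{S\setminus B}\big)
\le\frac{2\eta}\lambda\E_S\tr(I-G_S)\le4\eta^2\zeta^2k.
\]
The second bound follows by Cauchy--Schwarz, because $\E|S|=\eta\ell^{-d}$. The third follows from \eqref{eq:bar} and $\E_\xi\|u_B\|_2^2\le\dim V_B=k\ell^d$.
\end{proof}

\paragraph{Step 5: kinks and matching moments.}
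Fix $S$. The function $\Phi$ is a seminorm and is even in each coordinate, so it is nondecreasing in each $|\theta_B|$. Let $\theta^{B\to t}$ denote $\theta$ with the coordinate $B$ set to $t$. We claim that
\begin{align}\label{eq:kink}
\Phi(\theta^{B\to t})-\Phi(\theta^{B\to0})\ge t\,x_B-y_B\qquad(\theta\in[-1,1]^S,\ t\ge0).
\end{align}
Condition on $g=\sum_{B'\ne B}\theta_{B'}u_{B'}$, and let $f$ attain $\|g\|_{(b)}$. Clip $f(x)$ to the interval $[-\dist(x,B^\circ),\dist(x,B^\circ)]$, and call the result $\widetilde f$. It is $1$-Lipschitz, equals $f$ outside $B$, and vanishes on $B^\circ$. So $\widetilde f+\psi_B$ is admissible for $\|\cdot\|_{(b)}$. Both $u_B$ and $\psi_B$ have mean zero and are independent of $g$. Therefore
\[
\E_{\xi_B}\|g+tu_B\|_{(b)}\ge\ip{\widetilde f}g+t\,x_B\ge\|g\|_{(b)}-2\sqrt{2d}\,\rho\,\ell^{d/2}\cQ_B(g)^{1/2}+t\,x_B,
\]
by \eqref{eq:local} applied to $(f-\widetilde f)/2$. Since $\E\cQ_B(g)\le z_B$, this proves \eqref{eq:kink}.

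Next we construct priors that detect the kink, using the duality between polynomial approximation and moment matching \citep{lns}. Let $t_*:=\kappa\sqrt\eta\le1/D$. For polynomials $P$ of degree at most $D$, Markov's inequality gives $|P(t_*^2)-P(0)|\le2D^2t_*^2\max_{[0,1]}|P|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\omega$ on $[0,1]$, of total variation norm at most $2D^2t_*^2$, such that
\[
P(t_*^2)-P(0)=\int P(t^2)\,\omega(dt)\qquad\text{for all such }P.
\]
Taking $P=1$ shows that $\omega^+$ and $\omega^-$ have equal mass, at most $D^2t_*^2\le1$. Hence, for a common $m_0\ge1/2$,
\[
\tfrac14(\delta_0+\omega^+)+m_0\delta_1\qquad\text{and}\qquad\tfrac14(\delta_{t_*}+\omega^-)+m_0\delta_1
\]
are probability measures. Let $q_0$ and $q_1$ be their respective symmetrizations. Their moments agree up to order $2D$.

For $v\in[0,1]$, let $\E_v$ denote expectation when the $\theta_B$ are independent with law $(1-v)q_0+vq_1$. Put $\phi_B(t)=\E_v\Phi(\theta^{B\to t})$. By \eqref{eq:kink} and the monotonicity of $\phi_B$ on $[0,1]$,
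\begin{align*}
\frac d{dv}\E_v\Phi&=\frac14\sum_{B\in S}\Big(\phi_B(t_*)-\phi_B(0)-\int\phi_B\,d\omega\Big)\\
&\ge\frac14\sum_{B\in S}\Big(t_*x_B-y_B-D^2t_*^2\big(\phi_B(1)-\phi_B(0)\big)\Big).
\end{align*}
Since $\sum_B\theta^{B\to0}=(|S|-1)\theta$, the triangle inequality gives $\sum_B(\Phi(\theta)-\Phi(\theta^{B\to0}))\le\Phi(\theta)$. Each summand is nonnegative, and $|\theta_B|=1$ with probability at least $1/2$. Thus
\[
\sum_{B\in S}\big(\phi_B(1)-\phi_B(0)\big)\le2\Phi(1,\dots,1).
\]
Integrate over $v$, average over $S$, and apply Proposition~\ref{prop:S}:
\[
\E_S[\E_1\Phi-\E_0\Phi]\ge\tfrac14\eta^{3/2}\rho\sqrt k\,\Big(\tfrac14\gamma^2\alpha\kappa-4\sqrt{2d}\,\zeta-2\sqrt d\,D^2\kappa^2\Big).
\]
Both $\zeta$ and $D^2\kappa^2$ are at most $c_1\gamma^2\alpha\kappa$. For $c_1(d)$ small enough, the right side is at least $\Delta$. We fix a set $S$ with
\begin{align}\label{eq:gap}
\E_1\Phi-\E_0\Phi\ge\Delta.
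\end{align}

\paragraph{Step 6: the two hypotheses.}
Choose $\tau\approx1$ so small that
\[
6\lambda\tau^2\le1,\qquad18\sqrt d\,\lambda\tau\rho\sqrt k\le\Delta/16,\qquad\tau\big(\sqrt{k\ell^d}+4\sqrt{\log n}\big)\le1/2.
\]
This is possible because $\Delta\approx\rho\sqrt k$ and $k\ell^d\approx1$. Under hypothesis $i\in\{0,1\}$, draw $\theta\sim q_i^{\otimes S}$ independently of the $\xi_B$, and set
\[
X:=\tau\sum_{B\in S}\theta_Bw_B,\qquad\mu:=p_0,\qquad\nu:=p_X.
\]
Then $\sqrt n\,W(\mu,\nu)=\|F(X)-F(0)\|_*$. Given $\theta$, the vector $X$ is Gaussian with covariance of norm at most $6\lambda\tau^2$, by \eqref{eq:op}. Proposition~\ref{prop:F}(i) and \eqref{eq:bar} give
\[
\Big|\sqrt n\,\E_\xi W(\mu,\nu)-\tau\,\E_\xi\Big\|\sum_{B\in S}\theta_Bu_B\Big\|_*\Big|\le\tau\Delta/16+Cn^{-3/2}\le\tau\Delta/8.
\]
By Proposition~\ref{prop:loc} and \eqref{eq:bl}, the last expectation lies between $\Phi(\theta)$ and $\Phi(\theta)+\Delta/8$. With \eqref{eq:gap}, we obtain
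\begin{align}\label{eq:sep}
\E_1W(\mu,\nu)-\E_0W(\mu,\nu)\ge\frac{\tau\Delta}{2\sqrt n}\approx r_n.
\end{align}

Let $\mathbf P_i$ be the law of the sample from $\nu$ under hypothesis $i$. We telescope over coordinates, as in \citet{liang-a}. When the prior of $\theta_B$ is changed, condition on all other variables and apply Proposition~\ref{prop:F}(ii) with $w=\tau w_B$. Since $\|w_B\|_2\le\|\xi_B\|_2$, the condition $\|w\|_2\le1/2$ fails with probability at most $n^{-8}$. Also $|S|\le N\le n$. Hence
\[
\|\mathbf P_1-\mathbf P_0\|_1\le n\big(2e^{2M}4^{-D}+2n^{-8}\big)\le Cn^{-2}.
\]
The sample from $\mu$ has the same law under both hypotheses. So any estimator with values in $[0,\sqrt d]$ and maximal risk $\varrho$ satisfies
\[
\E_1W(\mu,\nu)-\E_0W(\mu,\nu)\le2\varrho+C\sqrt d\,n^{-2}.
\]
As $r_n\ge n^{-1/2}$, comparison with \eqref{eq:sep} gives $\varrho\ge A^{-C}r_n$. This proves Theorem~\ref{thm:main}. \qed

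\subsection{Proof of the Upper Bounds}\label{sec:upper}

Both parts of Theorem~\ref{thm:ex} reduce $W$ to a quadratic functional, which we estimate without bias, in the spirit of \citet{bickel}.

Let $\phi$ be the $d$-fold tensor power of a compactly supported orthonormal wavelet of class $C^{\lfloor\beta\rfloor+1}$. Choose an integer $R_0$ such that the ball of radius $R_0$ about the origin contains a cube supporting $\phi$. The functions $\phi_{jz}(x)=2^{jd/2}\phi(2^jx-z)$ are orthonormal. Let $I_j$ be the set of $z\in4R_0\mathbb Z^d$ for which the corresponding rescaled ball lies in $[1/4,3/4]^d$. For $j$ at least a constant $j_0$, we have $N_j:=|I_j|\asymp2^{jd}$. For a small constant $\epsilon_0$, put
\[
g_{j,\theta}:=\epsilon_02^{-j(\beta+d/2)}\sum_{z\in I_j}\theta_z\phi_{jz},\qquad\theta\in\mathbb R^{I_j}.
\]
Its H\"older norm is at most $C\epsilon_0\|\theta\|_\infty$. Moreover,
\begin{align}\label{eq:l1}
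\|g_{j,\theta}\|_*=a_j\|\theta\|_1/N_j,\qquad\text{where }a_j\asymp2^{-j(\beta+1)}\text{ does not depend on }\theta.
\end{align}
To see that the norms of the bumps add exactly, take an optimal potential $f$ for $\phi$ with $f(0)=0$. Clipping it at $\pm(2R_0-|x|)_+$ does not change it on the support of $\phi$. The rescaled copies then vanish outside balls with disjoint interiors, and their sum with any signs is $1$-Lipschitz.

For the densities below, the normalized empirical coefficients $\widehat\theta$ at level $j$ are unbiased, with covariance at most $v_jI$, where $v_j:=C2^{j(2\beta+d)}/n$. Suppose the coefficient vectors of $\mu$ and $\nu$ satisfy $\theta-\theta'\in E$, for a known subspace $E$. Split each sample in two, and let $\widehat U$ be the inner product of the two independent versions of $P_E(\widehat\theta-\widehat\theta')$. Computing its variance gives
\begin{align}\label{eq:U}
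\E\big|\widehat U-\|\theta-\theta'\|_2^2\big|\lesssim v_j\sqrt{\dim E}+\sqrt{v_j}\,\|\theta-\theta'\|_2.
\end{align}

\paragraph{The convex classes.}
Choose $j$ with $2^{-j}\asymp h$ and with $N_j/N$ at least a large constant. Then $v_j\asymp1$ and $a_j\asymp r_n$. For any $k$-dimensional subspace $E\subseteq\mathbb R^{I_j}$, put
\[
\Theta:=\{\theta\in E:\|\theta\|_\infty\le1,\ \|\theta\|_2\le4\sqrt k\},\qquad\cG_E:=\{1+g_{j,\theta}:\theta\in\Theta\}.
\]
Let $\xi$ be standard Gaussian in $E$. The inequality of \citet{sidak} gives
\[
\mathbf P(\|\xi\|_\infty\le1)\ge\prod_z\mathbf P(|\xi_z|\le1)\ge\prod_ze^{-2\operatorname{Var}\xi_z}=e^{-2k}.
\]
Also $\mathbf P(\|\xi\|_2>4\sqrt k)\le e^{-9k/2}$, so $\mathbf P(\xi\in\Theta)\ge e^{-3k}$. A ball of radius $c\sqrt k$ has probability at most $(c\sqrt e)^k$. Hence $\Theta$ contains $e^{2k}$ points with pairwise $\ell_2$ distances $\gtrsim\sqrt k$. Shrink them by a constant factor, so that the Kullback--Leibler divergences between the $n$-sample laws are at most $k/10$. By Fano's inequality, $\sL_n(\cG_E)$ is at least a constant times their separation in $W$.

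If $k\ge N_j/2$, the inequality $\|\theta-\theta'\|_1\ge\|\theta-\theta'\|_2^2/2$ on $\Theta$ gives $\sL_n(\cG_E)\gtrsim r_n$. Taking $E=\{\theta:\Lambda_i(g_{j,\theta})=0\text{ for all }i\}$ proves the claim in Remark~\ref{rem:side}.

Now let $k\le N$. We use Dvoretzky's theorem for $\ell_1$, with the dependence on dimension due to \citet{gordon}. When $k/N_j$ is at most a small absolute constant, it provides a $k$-dimensional subspace $E$ with
\begin{align}\label{eq:dvo}
\Big|\|\theta\|_1-\sqrt{2N_j/\pi}\,\|\theta\|_2\Big|\le C\sqrt k\,\|\theta\|_2\qquad(\theta\in E),
\end{align}
where $C$ is absolute. Let $\cG^{n,k}:=\cG_E$. By \eqref{eq:l1} and \eqref{eq:dvo}, its diameter and the separation above are both of order $r_n\sqrt{k/N}$. Hence so is $\sL_n$.

Take $\widetilde T_n:=a_j(2\widehat U_+/(\pi N_j))^{1/2}$. By \eqref{eq:U} and $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, it estimates the Euclidean distance $a_j\sqrt{2/(\pi N_j)}\,\|\theta-\theta'\|_2$ with error $O(r_nk^{1/4}/\sqrt N)$. By \eqref{eq:dvo}, this distance is within $O(r_nk/N)$ of $W$. This proves part (a). The case $k=N$ gives the nearly Euclidean class mentioned in the introduction.

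\paragraph{The non-convex class.}
Write $\phi=\partial_1\varphi$, where $\varphi$ is supported in the same cube as $\phi$. Then $\int\varphi=0$, because the remaining tensor factors have mean zero. Let $\chi\ge0$ be smooth, compactly supported in $(0,1)^d$, and equal to $3\|\varphi\|_\infty$ on $[1/4,3/4]^d$. Define
\[
U_{j,\theta}(x):=\epsilon_02^{-j(\beta+1)}\Big(\chi(x)+\sum_{z\in I_j}\theta_z\varphi(2^jx-z)\Big),\qquad p_{j,\theta}:=1+\partial_1U_{j,\theta}.
\]
On $[1/4,3/4]^d$ we have $p_{j,\theta}=1+g_{j,\theta}$. Fix $I_j'\subset I_j$ of size $\lfloor N_j/2\rfloor$. Let $\cG^\star$ consist of all $p_{j,\theta}$ with $j\ge j_0$, $\theta\in\{-1,1\}^{I_j}$ and $\theta=1$ on $I_j'$. For small $\epsilon_0$, these densities lie in $\cG_\beta$ and are at least $1/M$. Assouad's lemma and \eqref{eq:l1}, at a level with $2^{-j}\asymp h$, give $\sL_n(\cG^\star)\gtrsim r_n$.

If $j<j'$, then $U_{j,\theta}\ge U_{j',\theta'}$ everywhere. Integration by parts shows that the potential $-x_1$ is optimal. With $t_j:=\epsilon_02^{-j(\beta+1)}\int\chi$, we obtain
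\[
W(p_{j,\theta},p_{j',\theta'})=
\begin{cases}
|t_j-t_{j'}|,&j\ne j',\\
a_j\|\theta-\theta'\|_2^2/(2N_j),&j=j'.
\end{cases}
\]

Let $j_1$ be the largest integer with $2^{j_1}\le n^{2/(4\beta+d)}$. The target rate is $2^{-j_1(\beta+1)}$. The average of $\widehat\theta_z$ over $I_j'$ has mean $1$ if the density has level $j$, and mean $0$ otherwise. It is an average of $n$ independent terms bounded by $C2^{j\beta}$. By Hoeffding's inequality, thresholding these averages at $1/2$ for $j\le j_1$ identifies the level of each density, or shows that it exceeds $j_1$. The failure probability is smaller than any power of $n$. There are three cases.
\begin{itemize}
\item The levels differ, or one exceeds $j_1$. Output $|t_j-t_{j'}|$, with $0$ in place of $t_j$ for a level above $j_1$. The error is $O(2^{-j_1(\beta+1)})$.
\item Both levels equal $j$, and $2^j\le n^{1/(4\beta+2d)}$. By Bernstein's inequality, each $\widehat\theta_z$ has the correct sign except with probability $2e^{-c\sqrt n}$. Output the distance between the decoded densities.
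\item Both levels equal $j\le j_1$, and $2^j>n^{1/(4\beta+2d)}$. Output $a_j\widehat U/(2N_j)$, with $E=\mathbb R^{I_j}$. By \eqref{eq:U}, the expected error is at most a constant times
\[
\frac{2^{j(\beta+d/2-1)}}n+\frac{2^{-j}}{\sqrt n}\le2^{-j_1(\beta+1)}+n^{-\frac12-\frac1{4\beta+2d}}\lesssim n^{-\frac{2(\beta+1)}{4\beta+d}},
\]
where the last step uses $d\ge3$.
\end{itemize}
After clipping the output to $[0,\sqrt d]$, the failure events contribute a negligible amount. This proves part (b). \qed

\end{document}
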